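# Average stability of boundedly perturbed strictly convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A perturbation $p$ with $|p|\le s$ can move the minimizer $x^*$ of a strictly convex function $x^TAx+b^Tx$ to any point of the ellipsoid $(x-x^*)^TA(x-x^*)\le 2s$, provided that $p$ is adapted to $b$. We ask what a single perturbation can do against many linear terms. Let $b$ be random with a density, let the unconstrained minimizer be feasible, and let $s\to0$. We prove that the least possible probability of staying in the ellipsoid shrunk by a factor $r\in\,]0,1[$ lies between $q=(2r^2/(1+r^2))^n$ and $\theta_nq$, where $\theta_n$ is the density of the thinnest sphere covering of $\mathbb R^n$. Its ratio to $q$ tends to $\theta_n$ as $r\to0$ for fixed $n$, and is $n^{1+o(1)}$ as $n\to\infty$ for fixed $r$. The largest mean square error, relative to the worst case, is $1/3$ for $n=1$ and $1-(2+o(1))\,n^{-1}\ln\ln n$ as $n\to\infty$. No regularity of $p$ is assumed.

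**Keywords:** Quadratic function; Bounded perturbation; Global infimizer; Average stability; Sphere covering; Power diagram

**AMS Subject Classification 2020:** 90C31, 90C20, 90C26, 52C17

## 1. Introduction

Fix a symmetric positive definite $n$-by-$n$ matrix $A$ and a closed convex set $D\subset\mathbb R^n$ with nonempty interior. Each $b\in\mathbb R^n$ determines the programs

$$(P_b)\qquad \text{minimize } f_b(x):=x^TAx+b^Tx\quad\text{subject to } x\in D,$$

$$(\tilde P_b)\qquad \text{minimize } \tilde f_b(x):=f_b(x)+p(x)\quad\text{subject to } x\in D.$$

All that is known about the perturbation $p$ is

$$\sup_{x\in D}|p(x)|\le s \tag{1.1}$$

for some $s>0$. Since $(\tilde P_b)$ need not have a minimizer, we follow Phu and Pho [11] and consider its *global infimizers*, i.e., the points $\tilde x^*\in D$ with $\liminf_{x\in D,\,x\to\tilde x^*}\tilde f_b(x)=\inf_D\tilde f_b$, where $x=\tilde x^*$ is allowed in the limit. Such points exist. If $x^*$ is the minimizer of $(P_b)$, then Theorem 4.1 in [11] gives

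$$\tilde x^*-x^*\in\tfrac12M(2s)=\{x\in\mathbb R^n\mid x^TAx\le2s\}.$$

In other words, the *relative error*

$$\varepsilon_p(b):=\max\Big\{\sqrt{(\tilde x^*-x^*)^TA(\tilde x^*-x^*)/(2s)}\ \Big|\ \tilde x^*\text{ is a global infimizer of }(\tilde P_b)\Big\}$$

is at most $1$. An example in [11] shows that this bound is attained.

The perturbation in that example is built around $x^*$, so it depends on $b$. If $p$ is an error in a cost model and $b$ is a vector of changing prices, however, the same $p$ occurs with many different $b$. How often can one perturbation cause a large error, and how large can the error be on average?

To make this precise, assume throughout that

$$b\text{ is a random vector with a Lebesgue density, and } -\tfrac12A^{-1}b\in D\text{ almost surely.} \tag{1.2}$$

Thus $x^*=-\frac12A^{-1}b$. For $0<r<1$, define

$$\kappa_n(r):=\lim_{s\to0}\,\inf_p\,\mathbb P\big(\varepsilon_p(b)\le r\big),\qquad \sigma_n:=\lim_{s\to0}\,\sup_p\,\mathbb E\,\varepsilon_p(b)^2, \tag{1.3}$$

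where $p$ ranges over all functions satisfying (1.1). The perturbation may depend on $s$ and on the distribution of $b$, but not on $b$ itself.

The earlier results on bounded perturbations and rough convexity in [8], [9], [10], and [11] concern one objective function at a time, and we have not found the quantities (1.3) in the literature. The nearest available tool is the measure estimate obtained by sliding paraboloids, as in [7] and [14]. Applied directly, it gives $\kappa_n(r)\ge r^{2n}$, which turns out to be too small by a factor exponential in $n$. Our arguments draw on discrete geometry instead. They use power diagrams [1], the mixed complex of Edelsbrunner [4], and random point sets as in [13] and [15]. Lemma 3.1 is a weighted relative of Kneser's inequality for parallel sets [6], and the simplex-by-simplex averaging in Section 5 follows the idea of Coxeter, Few and Rogers [3].

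Section 2 shows that the limits (1.3) exist and do not depend on $A$, $D$, or the distribution of $b$.

In Section 3, we prove for all $n\ge1$ and $0<r<1$ that

$$q\le\kappa_n(r)\le q\,\min\{\theta_n,\,1+\ln(1/q)\},\qquad\text{where}\quad q=q_n(r):=\Big(\frac{2r^2}{1+r^2}\Big)^n$$

(Theorems 3.2 and 3.3). Here $\theta_n$ is the least density of a covering of $\mathbb R^n$ by congruent balls. One has $\theta_1=1$, $\theta_2=2\pi/\sqrt{27}$ [5], and $\theta_n=O(n\ln n)$ [13]; see [2] for a recent account. In particular, $\kappa_1(r)=2r^2/(1+r^2)$.

Section 4 shows that the covering density is the true constant for small errors. According to Theorem 4.3, $\kappa_n(r)/q\to\theta_n$ as $r\to0$ in every fixed dimension.

The mean square error is the subject of Section 5. Proposition 5.1 gives $\sigma_n\le n/(n+2)$, with equality for $n=1$. Theorem 5.4 states that

$$\sigma_n=1-\frac{(2+o(1))\ln\ln n}{n}\qquad\text{as } n\to\infty.$$

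In Section 6, the methods of Sections 3 and 5 are combined to obtain $\kappa_n(r)=n^{1+o(1)}q$ as $n\to\infty$, uniformly for $r$ bounded away from $1$ (Theorem 6.1). The exact values of $\kappa_n(r)$ and $\sigma_n$ for $n\ge2$ are not determined here.

We write $\|\cdot\|$ for the Euclidean norm, $\bar B(x,r)$ for closed balls, $|S|$ for the volume of $S$, and $\omega_n:=|\bar B(0,1)|$. A set or function is called *periodic* if it is invariant under $T\mathbb Z^n$ for some $T>0$. In that case

$$\langle g\rangle:=T^{-n}\int_{[0,T]^n}g(x)\,dx,\qquad \operatorname{dens}S:=\langle\mathbf 1_S\rangle .$$

We use the standard fact that $\theta_n$ is also the infimum of the densities of periodic coverings [13, Chapter 1].

## 2. Periodic perturbations

This section reduces (1.3) to two extremal problems for periodic functions.

Replace $p$ on $D$ by its lower semicontinuous hull, and put $p=s$ outside $D$. Since $x^*\in D$, the global infimizers of $(\tilde P_b)$ are then exactly the minimizers of $f_b+p$ on $\mathbb R^n$. Next, apply the linear map $(2s)^{-1/2}A^{1/2}$ to the variable, replace $p$ by $(p+s)/(2s)$, and from now on write $x$ for the image of $x^*$. The perturbed program becomes

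$$u(x):=\min_{y\in\mathbb R^n}\big(\|y-x\|^2+p(y)\big),\qquad p:\mathbb R^n\to[0,1]\text{ lower semicontinuous.} \tag{2.1}$$

For each $x$, choose a minimizer $y(x)$ in (2.1), and put $e(x):=y(x)-x$ and $w(x):=p(y(x))$. Then

$$\|e\|^2+w=u\le p\le1 \tag{2.2}$$

and

$$u(x')\le u(x)+\|x'-y(x)\|^2-\|x-y(x)\|^2\quad\text{for all } x,x'\in\mathbb R^n. \tag{2.3}$$

Inequality (2.3) says that $y(x)$ is a subgradient of $\varphi:=\frac12(\|\cdot\|^2-u)$ at $x$. Hence $\varphi$ is convex and $y(\cdot)$ is monotone. At almost every $x$, the minimizer is unique, $e=-\frac12\nabla u$, and the relative error equals $\|e\|$. The closed set

$$G_r:=\{x\mid\text{some minimizer } y\text{ in (2.1) satisfies }\|y-x\|\le r\}$$

therefore differs from $\{\|e\|\le r\}$ by a null set.

Let $\mathcal P$ be the class of periodic lower semicontinuous functions $p:\mathbb R^n\to[0,1]$. We call $p\in\mathcal P$ *discrete* if $\{p<1\}$ is locally finite.

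**Proposition 2.1** *Under assumption (1.2), the limits (1.3) exist, and*

$$\kappa_n(r)=\inf_{p\in\mathcal P}\operatorname{dens}G_r,\qquad\sigma_n=\sup_{p\in\mathcal P}\langle\|e\|^2\rangle. \tag{2.4}$$

*Both values remain the same if only discrete $p$ are admitted.*

*Proof* (a) Let $g:[0,1]\to[0,1]$ be a Borel function, and let $m:=\inf_{p\in\mathcal P}\langle g(\|e\|)\rangle$. For (2.4), it suffices to show that $\inf_p\mathbb E\,g(\varepsilon_p(b))\to m$.

The random point $x$ has the density $h_s(x)=(2s)^{n/2}h(\sqrt{2s}\,x)$, where $h$ does not depend on $s$. Fix $T>4$, and let $\bar h_s$ arise from $h_s$ by averaging over each cube of the grid $T\mathbb Z^n$. Then $\|h_s-\bar h_s\|_{L^1}\to0$ as $s\to0$.

Take any $p$ as in (2.1) and any cube $Q$ of the grid. Keep $p$ on the closed concentric cube of side $T-2$, put it equal to $1$ on the rest of $Q$, and extend periodically. This gives a member of $\mathcal P$. By (2.2), the minimizers at $x$ depend only on the values of $p$ on $\bar B(x,1)$, so they are unchanged on the concentric cube of side $T-4$. Thus the average of $g(\|e\|)$ over $Q$ is at least $m-4n/T$, and

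$$\mathbb E\,g(\varepsilon_p(b))\ge m-4n/T-\|h_s-\bar h_s\|_{L^1}$$

uniformly in $p$. Let first $s\to0$ and then $T\to\infty$.

Conversely, any $p\in\mathcal P$ can be transformed back into a perturbation satisfying (1.1). The constraint has no effect when $x^*+\frac12M(2s)\subset D$, and the probability of this event tends to $1$. Using the grid given by the period of $p$, we get $\mathbb E\,g(\varepsilon_p(b))\to\langle g(\|e\|)\rangle$. This proves (2.4).

(b) Let $p\in\mathcal P$ have period $T$, and let the points $(y_i,p(y_i))$, $i\in\mathbb N$, be dense in its graph. Put $p_N=p$ on $\{y_1,\dots,y_N\}+T\mathbb Z^n$ and $p_N=1$ elsewhere. Then $p_N$ is discrete and $u_N\to u$ pointwise. By convexity, $\nabla\varphi_N\to\nabla\varphi$ almost everywhere [12, Theorem 24.5], i.e., $e_N\to e$ almost everywhere. Hence

$$\langle\|e_N\|^2\rangle\to\langle\|e\|^2\rangle,\qquad\limsup_{N\to\infty}\operatorname{dens}\{\|e_N\|\le r\}\le\operatorname{dens}\{\|e\|\le r\},$$

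which yields the last assertion. □

## 3. Probability of small errors

Our aim here is to show that every perturbation leaves the error small for a definite proportion of the linear terms. Fix $0<r<1$, and define

$$\rho(a):=\begin{cases}\sqrt a&\text{for } 0\le a\le r^2,\\[2pt] \dfrac{a+r^2}{2r}&\text{for } a\ge r^2,\end{cases}\qquad R:=\rho(1)=\frac{1+r^2}{2r}.$$

Then $q=(r/R)^n$ and $\rho(a)\ge\sqrt a$. The essential property of $\rho$ is that $\rho^2$ is convex, with derivative $\max\{1,\rho/r\}$.

Let $p$ be discrete and $Y:=\{p<1\}$. The sets

$$V_y:=\{x\mid u(x)=\|x-y\|^2+p(y)\}\quad(y\in Y)\qquad\text{and}\qquad Z:=\{u=1\}$$

overlap only in null sets. Each $V_y\cap\bar B(y,r)$ lies in $G_r$. So does $Z$, because $x$ itself is a minimizer when $u(x)=1$.

For a level $0\le\tau<1$, let $Y(\tau):=\{p<1-\tau\}$. For $y\in Y(\tau)$, put $\rho_y(\tau):=\rho(1-\tau-p(y))$ and

$$W_y(\tau):=\big\{z\in\bar B(y,\rho_y(\tau))\ \big|\ \|z-y\|^2-\rho_y(\tau)^2\le\|z-y'\|^2-\rho_{y'}(\tau)^2\text{ for all } y'\in Y(\tau)\big\}.$$

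These sets overlap only in null sets, and their union is

$$U(\tau):=\bigcup_{y\in Y(\tau)}\bar B(y,\rho_y(\tau)).$$

Levels $\tau>0$ will be needed only in Section 6.

**Lemma 3.1** *For every $y\in Y(\tau)$,*

$$|V_y\cap\bar B(y,r)|\ge\min\{1,r/\rho_y(\tau)\}^n\,|W_y(\tau)|.$$

*Proof* We omit the argument $\tau$ of $\rho_y$ and $W_y$. Let $m:=\max\{1,\rho_y/r\}$. It suffices to prove that $x:=y+(z-y)/m$ belongs to $V_y\cap\bar B(y,r)$ whenever $z\in W_y$.

First, $\|x-y\|\le\rho_y/m=\min\{\rho_y,r\}$. Hence $x\in\bar B(y,r)$ and $\|x-y\|^2\le1-\tau-p(y)$. For $y'\in\mathbb R^n\setminus Y(\tau)$, it follows that

$$\|x-y\|^2+p(y)\le1-\tau\le\|x-y'\|^2+p(y').$$

Now let $y'\in Y(\tau)$. The convexity of $\rho^2$ and the definition of $W_y$ give

$$m\big(p(y)-p(y')\big)\le\rho_{y'}^2-\rho_y^2\le\|y'-y\|^2-2(y'-y)^T(z-y).$$

Dividing by $m\ge1$, we obtain

$$p(y)-p(y')\le\|y'-y\|^2-2(y'-y)^T(x-y)=\|x-y'\|^2-\|x-y\|^2 .$$

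Thus $y$ is a minimizer in (2.1), i.e., $x\in V_y$. □

**Theorem 3.2** *For all $n\ge1$ and $0<r<1$, we have $\kappa_n(r)\ge q$.*

*Proof* Let $p$ be discrete. Define $\varrho$ almost everywhere by $\varrho:=\rho_y(0)$ on $W_y(0)$ and $\varrho:=0$ outside $U(0)$. If $z\notin U(0)$, then $\|z-y\|^2>\rho_y(0)^2\ge1-p(y)$ for all $y\in Y$, so $z\in Z$. Summing Lemma 3.1 over one period and adding the contribution of $Z$, we get

$$\operatorname{dens}G_r\ge\big\langle\min\{1,r/\varrho\}^n\big\rangle, \tag{3.1}$$

where $r/0:=+\infty$. Since $\varrho\le R$, the right-hand side is at least $q$. Proposition 2.1 completes the proof. □

Perturbations consisting of conical wells show that little is lost in this estimate.

**Theorem 3.3** *For all $n\ge1$ and $0<r<1$, we have $\kappa_n(r)\le q\min\{\theta_n,\,1+\ln(1/q)\}$.*

*Proof* Take $r<r'<1$, and put $R':=(1+r'^2)/(2r')$. Let $d$ be the distance function of a nonempty, locally finite, periodic set $X$, and let $p:=\min\{1,2r'd\}$. Minimizing separately for each point of $X$ gives

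$$u=\begin{cases}d^2&\text{if } d\le r',\\ 2r'd-r'^2&\text{if } r'\le d\le R',\\ 1&\text{if } d\ge R'.\end{cases}$$

Hence $\|e\|=\frac12\|\nabla u\|=\min\{d,r'\}>r$ almost everywhere on $\{r<d\le R'\}$. If $X$ has $N$ points in $[0,T[^n$ and $\lambda:=N\omega_nR'^n/T^n$, it follows that

$$\kappa_n(r)\le\lambda\,(r/R')^n+\operatorname{dens}\{d>R'\}.$$

We can choose $X$ so that the last term vanishes and $\lambda$ is arbitrarily close to $\theta_n$.

Alternatively, put $\lambda=\ln(1/q)$, take $N$ so large that $T>2R'$, and choose the $N$ points independently and uniformly. The last term then has expectation $(1-\lambda/N)^N\le\exp(-\lambda)=q$, so it is at most $q$ for some $X$. In both cases, let $r'\to r$. □

Since $\theta_1=1$, the two theorems settle the one-dimensional case.

**Corollary 3.4** *For $0<r<1$, we have $\kappa_1(r)=2r^2/(1+r^2)$.*

## 4. Sphere coverings

We now prove that conical wells placed at the centres of a thin covering are asymptotically the worst perturbations as $r\to0$. For this purpose, we must extract a covering from an arbitrary $p\in\mathcal P$. The difficulty is that $G_r$ may have many pieces of very small volume. The next two lemmas show that such pieces hardly slow down the descent of $u$.

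By (2.3), a move of length $\ell\le\|e(x)\|$ from $x$ towards $y(x)$ lowers $u$ by at least

$$\ell\,\big(2\|e(x)\|-\ell\big). \tag{4.1}$$

**Lemma 4.1** *Let $p\in\mathcal P$, $0<r<1$, and $x\in\mathbb R^n$.*

*(a) If $x$ minimizes $u$ on $\bar B(x,2r)$, then $\bar B(x,r)\subset G_r$.*

*(b) For $0<\eta<1$, there is $c>0$, depending only on $n$ and $\eta$, such that $|G_r\cap\bar B(x,2r)|<c\,r^n$ implies*

$$\min_{\bar B(x,2r)}u\le u(x)-4(1-\eta)r^2.$$

*Proof* (a) By (4.1), $y(x)=x$. Thus (2.3) yields $u\le u(x)+r^2$ on $\bar B(x,r)$. Suppose that some $x'\in\bar B(x,r)$ is not in $G_r$. Then $\|e(x')\|>r$, so a move of length $r$ from $x'$ lowers $u$ by more than $r^2$. It ends at a point of $\bar B(x,2r)$ where $u<u(x)$, a contradiction.

(b) Let $S:=G_r\cap\bar B(x,2r)$, $N:=\lceil2/\eta\rceil$, and

$$H:=\{x'\in\bar B(x,\eta r)\mid(x'-x)^Te(x)\ge0\}.$$

Then $|H|\ge\frac12\omega_n\eta^nr^n$, and $u\le u(x)+\eta^2r^2$ on $H$ by (2.3).

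Since $y(\cdot)$ is monotone, the map $\Phi(x'):=(1-\eta)x'+\eta\,y(x')$ satisfies

$$\|\Phi(x')-\Phi(x'')\|\ge(1-\eta)\|x'-x''\|.$$

The preimage of $S$ under the iterate $\Phi^i$ therefore has outer measure at most $(1-\eta)^{-ni}|S|$. Put $c:=\omega_n\eta^n(1-\eta)^{nN}/(2N)$. If $|S|<c\,r^n$, there exists $x_0\in H$ such that $x_i:=\Phi^i(x_0)\notin S$ for $0\le i<N$.

Follow the polygon $x_0,x_1,\dots,x_N$ until the length travelled equals $(2-\eta)r$. Up to that moment the polygon stays in $\bar B(x,2r)$. Each edge entered thus starts outside $G_r$ and has length $\eta\|e(x_i)\|>\eta r$, so the prescribed length is indeed reached. By (4.1), travelling a length $\ell$ from the start of such an edge lowers $u$ by at least $(2-\eta)r\ell$. At the final point,

$$u\le u(x)+\eta^2r^2-(2-\eta)^2r^2=u(x)-4(1-\eta)r^2.\qquad\square$$

The small constant $c$ can be raised to the sharp value $\omega_n$ by passing to a larger ball.

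**Lemma 4.2** *For $0<\eta<1$, there is a positive integer $K$, depending only on $n$ and $\eta$, such that $|G_r\cap\bar B(x,2Kr)|<\omega_nr^n$ implies*

$$\min_{\bar B(x,2Kr)}u\le u(x)-4(1-\eta)^2Kr^2.$$

*Proof* Choose $K\ge2\cdot3^n\omega_n/(c\eta)$, with $c$ from Lemma 4.1. Put $x_0:=x$, and let $x_{i+1}$ minimize $u$ on $B_i:=\bar B(x_i,2r)$ for $0\le i<K$. All $B_i$ lie in $\bar B(x,2Kr)$. By Lemma 4.1(a) and the hypothesis, $u(x_{i+1})<u(x_i)$ for each $i$.

For $j\ge i+2$, we have $u(x_j)<u(x_{i+1})=\min_{B_i}u$, and hence $\|x_j-x_i\|>2r$. Thus the balls $\bar B(x_i,r)$ with indices of the same parity are disjoint. A comparison of volumes shows that no point belongs to more than $2\cdot3^n$ of the balls $B_i$.

Consequently, $|G_r\cap B_i|\ge c\,r^n$ holds for at most $2\cdot3^n\omega_n/c\le\eta K$ indices. For each remaining index, Lemma 4.1(b) gives $u(x_{i+1})\le u(x_i)-4(1-\eta)r^2$. Summation over $i$ proves the claim. □

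**Theorem 4.3** *For every fixed $n\ge1$,*

$$\lim_{r\to0}\frac{\kappa_n(r)}{q_n(r)}=\lim_{r\to0}\frac{\kappa_n(r)}{(2r^2)^n}=\theta_n .$$

*Proof* Fix $\eta\in\,]0,1[$, take $K$ from Lemma 4.2, and let $p\in\mathcal P$. Passing to a multiple, we may assume that the period $T$ exceeds $4Kr$. Call a point $x$ *heavy* if $|G_r\cap\bar B(x,2Kr)|\ge\omega_nr^n$.

From a point which is not heavy, some jump of length at most $2Kr$ lowers $u$ by at least $4(1-\eta)^2Kr^2$. Since $0\le u\le1$, repeated jumps lead from any starting point to a heavy point, and their total length is at most $1/(2(1-\eta)^2r)$.

Let $X$ be a maximal $T\mathbb Z^n$-invariant set of heavy points with mutual distances greater than $4Kr$. Every heavy point lies within distance $4Kr$ of $X$. Therefore the balls with centres in $X$ and radius

$$R_1:=\frac1{2(1-\eta)^2r}+4Kr$$

cover $\mathbb R^n$, and $X$ has at least $\theta_n/(\omega_nR_1^n)$ points per unit volume. The balls $\bar B(x,2Kr)$, $x\in X$, are disjoint, and each meets $G_r$ in a set of volume at least $\omega_nr^n$. Hence $\operatorname{dens}G_r\ge\theta_n(r/R_1)^n$.

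Since $K$ is independent of $p$ and $r$,

$$\liminf_{r\to0}\frac{\kappa_n(r)}{(2r^2)^n}\ge(1-\eta)^{2n}\theta_n .$$

Let $\eta\to0$. The reverse inequality follows from Theorem 3.3. □

For example, $\kappa_2(r)=(8\pi/\sqrt{27}+o(1))\,r^4$ as $r\to0$, and this value is approached by hexagonal arrays of conical wells.

## 5. Mean square error

We begin the study of $\sigma_n$ with an estimate valid in all dimensions.

**Proposition 5.1** *For all $n\ge1$, we have $\sigma_n\le n/(n+2)$. Moreover, $\sigma_1=1/3$.*

*Proof* Let $p\in\mathcal P$. Since $\varphi$ is convex, $\Delta u\le2n$ in the sense of distributions. Testing this on the torus against the nonnegative Lipschitz function $1-u$ and using (2.2), we obtain

$$4\langle\|e\|^2\rangle=\langle\|\nabla u\|^2\rangle\le2n\langle1-u\rangle\le2n\big(1-\langle\|e\|^2\rangle\big).$$

This is the asserted bound. For $n=1$, it is attained by $p=0$ on $2\mathbb Z$ and $p=1$ elsewhere. □

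For large $n$, this estimate misses the true order of $1-\sigma_n$. By (2.2),

$$1-\|e\|^2=(1-u)+w, \tag{5.1}$$

and we will show that the two nonnegative terms on the right cannot both be too small. Put

$$\gamma_0:=1,\qquad\gamma_j:=\frac1j\Big(\frac12+\frac13+\dots+\frac1{j+1}\Big)\quad(j\ge1).$$

This sequence is decreasing.

**Lemma 5.2** *Let $e_0,\dots,e_j\in\mathbb R^n$, and let $\bar e=\sum_i\alpha_ie_i$, where $(\alpha_0,\dots,\alpha_j)$ is uniformly distributed on the standard simplex. Then*

$$\mathbb E\max_i\,\bar e^{\,T}e_i\ge\gamma_j\min_i\|e_i\|^2 .$$

*Proof* The case $j=0$ is trivial. For $j\ge1$, let $I$ be the index of the largest $\alpha_i$. Write the $\alpha_i$ as independent standard exponential variables divided by their sum. The quotients are independent of the sum, so

$$a:=\mathbb E\,\alpha_I=\frac1{j+1}\Big(1+\frac12+\dots+\frac1{j+1}\Big).$$

By symmetry, $I$ is uniformly distributed. Given $I$, the coordinate $\alpha_I$ has mean $a$, and every other coordinate has mean $a':=(1-a)/j\ge0$. Therefore

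$$\mathbb E\,\bar e^{\,T}e_I=\frac1{j+1}\Big((a-a')\sum_i\|e_i\|^2+a'\,\Big\|\sum_ie_i\Big\|^2\Big).$$

Since $a-a'=\gamma_j$, the assertion follows. □

**Lemma 5.3** *Let $k\ge8$ be an integer with $k\ln k\le n$. If $p$ is discrete and*

$$\operatorname{dens}\{w>1/\ln k\}\le k^{-3k}, \tag{5.2}$$

*then $n\langle1-u\rangle\ge2\ln k-17$.*

*Proof* Put $\eta:=1/\ln k<1$. The set $Y':=\{p\le\eta\}$ is periodic, locally finite and, by (5.2), nonempty. Define

$$v(x):=\min_{y\in Y'}\big(\|x-y\|^2+p(y)\big).$$

Then $u\le v$, with equality where $w\le\eta$. Hence

$$\operatorname{dens}\{v>1\}\le k^{-3k}. \tag{5.3}$$

(a) We first recall the mixed complex [4]. The convex function $\psi:=\frac12(\|\cdot\|^2-v)$ is locally a maximum of finitely many affine functions. Its domains of linearity form a periodic tiling by polytopes, the power diagram of $Y'$ [1]. Let $F$ be a face of codimension $j$. On the relative interior of $F$, the subdifferential $\partial\psi$ is a fixed $j$-dimensional polytope $F^*$ orthogonal to $F$, namely the convex hull of the points of $Y'$ attaining the minimum in $v$.

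For $0<t<1$, each $z\in\mathbb R^n$ has exactly one representation

$$z=(1-t)x+t\xi,\qquad\xi\in\partial\psi(x).$$

Indeed, this equation says that $x$ minimizes the strongly convex function $\frac{1-t}2\|x\|^2+t\psi(x)-z^Tx$. Consequently, for every bounded $T\mathbb Z^n$-periodic Borel function $g$,

$$\langle g\rangle=T^{-n}\sum_{j=0}^nt^j(1-t)^{n-j}\sum_{\operatorname{codim}F=j}\ \int_F\int_{F^*}g\big((1-t)x+t\xi\big)\,d\xi\,dx,$$

where $T$ is the period of $p$ and the faces are taken modulo $T\mathbb Z^n$.

Take $g=1$. The polynomials $t^j(1-t)^{n-j}$ are linearly independent, so the inner sum then equals $\binom njT^n$. After normalization, we obtain probability measures $\mu_j$ on the pairs $(x,\xi)$, not depending on $t$, such that

$$\langle g\rangle=\sum_{j=0}^n\beta_j(t)\int g\big(x+t(\xi-x)\big)\,d\mu_j,\qquad\beta_j(t):=\binom njt^j(1-t)^{n-j}. \tag{5.4}$$

Triangulate each $F^*$ without adding vertices. Under $\mu_j$, condition on $x$ and on the simplex containing $\xi$, and denote its vertices by $y_0,\dots,y_j$. Then $\bar e:=\xi-x$ is distributed as in Lemma 5.2, with $e_i:=y_i-x$. Since $\|e_i\|^2=v(x)-p(y_i)$,

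$$v(x)-\eta\le\|e_i\|^2\le v(x). \tag{5.5}$$

(b) The function $\sqrt v$ is 1-Lipschitz, being a minimum of such functions, and $\|\bar e\|\le\sqrt{v(x)}$ by (5.5). Thus $v(x+t\bar e)\ge(1-t)^2v(x)$. Put $\zeta:=(1-1/n)^{-2}$. Applying (5.4) with $t=1/n$ to the indicator function of $\{v>1\}$ and using (5.3), we get

$$\sum_{j=0}^n\beta_j(1/n)\,\mu_j\{v(x)>\zeta\}\le k^{-3k}.$$

From now on, let $t:=k/n$ and $J:=\lceil k+k^{2/3}\rceil$, so that $J\le2k<n$. Since $\beta_j(t)\le k^j\beta_j(1/n)$,

$$\sum_{j\le J}\beta_j(t)\,\mu_j\{v(x)>\zeta\}\le k^{-k}\le k^{-1/3}.$$

The binomial distribution $(\beta_j(t))_j$ has mean $k$ and variance at most $k$, so Chebyshev's inequality gives $\sum_{j>J}\beta_j(t)\le k^{-1/3}$. Hence

$$\sum_{j\le J}\beta_j(t)\,\mu_j\{v(x)\le\zeta\}\ge1-2k^{-1/3}. \tag{5.6}$$

(c) For every $i$,

$$u(x+t\bar e)\le\|t\bar e-e_i\|^2+p(y_i)=v(x)-2t\,\bar e^{\,T}e_i+t^2\|\bar e\|^2 .$$

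Moreover, $\|\bar e\|^2=\sum_i\alpha_i\,\bar e^{\,T}e_i\le\max_i\bar e^{\,T}e_i$. By Lemma 5.2 and (5.5), the conditional mean of $u(x+t\bar e)$ is therefore at most

$$v(x)-t(2-t)\gamma_j\big(v(x)-\eta\big).$$

This expression is nondecreasing in $v(x)$. If $v(x)\le\zeta$ and $j\le J$, it is at most $\zeta-t(2-t)\gamma_J(1-\eta)$. In all other cases we use $u\le1\le\zeta$. Then (5.4) and (5.6) yield

$$\langle u\rangle\le\zeta-t(2-t)\gamma_J(1-\eta)\big(1-2k^{-1/3}\big).$$

(d) We have $n(\zeta-1)\le3$. From $J\le k+2k^{2/3}$, we get $k\gamma_J\ge(1-2k^{-1/3})(\ln k-1)$. Hence

$$\begin{aligned}n\langle1-u\rangle&\ge2\Big(1-\frac t2\Big)(1-\eta)\big(1-2k^{-1/3}\big)^2(\ln k-1)-3\\&\ge2\ln k-5-\big(t+2\eta+8k^{-1/3}\big)\ln k.\end{aligned}$$

Finally, $t\ln k\le1$, $\eta\ln k=1$, and $8k^{-1/3}\ln k<9$. □

**Theorem 5.4** *For all sufficiently large $n$,*

$$2\ln\ln n-2\ln\ln\ln n-21\le n(1-\sigma_n)\le2\ln\ln n+3 .$$

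*Proof* (a) Let $k:=\lfloor\ln n/(6\ln\ln n)\rfloor$. For large $n$, we have $k\ge8$, $k\ln k\le n$, and $k^{3k}\le\sqrt n$. Let $p$ be discrete. If (5.2) fails, then

$$n\langle w\rangle\ge\frac{\sqrt n}{\ln k}\ge2\ln k.$$

If (5.2) holds, then Lemma 5.3 applies. In both cases, (5.1) gives

$$n\big(1-\langle\|e\|^2\rangle\big)\ge2\ln k-17.$$

Since $2\ln6<4$, the left inequality follows from Proposition 2.1.

(b) Put $\lambda:=\ln n$ and $T^n:=N\omega_n/\lambda$, where $N$ is so large that $T>2$. Choose $N$ independent uniform points in $[0,T]^n$, let $X$ be their periodic extension, and let $d$ be its distance function. Define $p=0$ on $X$ and $p=1$ elsewhere. Then $\|e\|=d$ on $\{d<1\}$ and $e=0$ on $\{d>1\}$.

For each $x$ and $0\le\ell\le1$,

$$\mathbb P\big(d(x)>\ell\big)=(1-\lambda\ell^n/N)^N\to\exp(-\lambda\ell^n)\quad\text{as } N\to\infty.$$

Since $\sigma_n$ is at least the expectation of $\langle\|e\|^2\rangle$, it follows that

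$$\begin{aligned}\sigma_n&\ge\int_0^\lambda(a/\lambda)^{2/n}\exp(-a)\,da\ge\int_0^\lambda\Big(1+\frac2n\ln\frac a\lambda\Big)\exp(-a)\,da\\&\ge1-\exp(-\lambda)-\frac2n\ln\lambda+\frac2n\int_0^1\ln a\,da=1-\frac{2\ln\ln n+3}n.\qquad\square\end{aligned}$$

Thus, in high dimensions and for small $s$, one perturbation can drive the global infimizer close to the boundary of $x^*+\frac12M(2s)$ for most $b$. Lowering the objective function at randomly placed points achieves the least possible mean deficit $\langle1-\|e\|^2\rangle$, up to a factor $1+o(1)$.

## 6. Small errors in high dimensions

It remains to locate $\kappa_n(r)$ between the bounds of Section 3 when $n$ is large. The radii $\rho_y(0)$ define a second perturbation, to which Lemma 5.3 can be applied.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. For each $r_0\in\,]0,1[$, there exists $n_0$ such that*

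$$\frac{c\,n}{(\ln n)^2}\le\frac{\kappa_n(r)}{q_n(r)}\le\theta_n\qquad\text{for all } n\ge n_0\text{ and } 0<r\le r_0 .$$

*In particular, $\kappa_n(r)=n^{1+o(1)}q_n(r)$ as $n\to\infty$, uniformly for $0<r\le r_0$.*

*Proof* In view of Theorem 3.3 and $\theta_n=O(n\ln n)$, only the left inequality needs a proof. Put $k:=\lfloor n/(8(\ln n)^2)\rfloor$ and $\eta:=1/\ln k$. Choose $n_0$ so that, for $n\ge n_0$, we have $k\ge8$, $k\ln k\le n$, and

$$r_0\le1-2\eta,\qquad n\exp(-n\eta/2)\le k^{-3k}\le\frac1{2n}. \tag{6.1}$$

This is possible because $n\eta/2\ge n/(2\ln n)$ and $3k\ln k\le3n/(8\ln n)$. Since $r/R\le r$, we then have $r\le(1-2\eta)R$.

Let $p$ be discrete and $\lambda:=q^{-1}\operatorname{dens}G_r$. Theorem 3.2 gives $\lambda\ge1$, and we may assume $\lambda\le n$. Define a discrete perturbation $\hat p$ by

$$\hat p(y/R):=1-\rho_y(0)^2/R^2\quad\text{for } y\in Y,\qquad\hat p:=1\text{ elsewhere},$$

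and let $\hat u$ and $\hat w$ be associated with it as in Section 2. For almost every $z$, we have $\hat w(z/R)=1-\varrho(z)^2/R^2$, with $\varrho$ as in (3.1). Moreover,

$$1-\hat u(z/R)=\big(\rho_y(0)^2-\|z-y\|^2\big)/R^2\quad\text{for } z\in W_y(0).$$

Where $\hat w(z/R)>\eta$, the integrand in (3.1) is at least $q(1-\eta)^{-n/2}$. Therefore

$$\operatorname{dens}\{\hat w>\eta\}\le\lambda(1-\eta)^{n/2}\le k^{-3k}, \tag{6.2}$$

and Lemma 5.3 yields

$$n\langle1-\hat u\rangle\ge2\ln k-17. \tag{6.3}$$

To estimate the same mean from above, let $0<\delta\le\eta$ and $\tau:=\delta rR<1$. For almost every $z$ with $\hat w(z/R)\le\eta$ and $1-\hat u(z/R)\ge\delta$, there is $y\in Y$ such that $(1-\eta)R\le\rho_y(0)\le R$ and

$$\|z-y\|^2\le\rho_y(0)^2-\delta R^2\le\big(\rho_y(0)-\delta R/2\big)^2 .$$

Since $\rho_y(0)-\delta R/2\ge r$, the definition of $\rho$ shows that $y\in Y(\tau)$ and $\rho_y(\tau)=\rho_y(0)-\delta R/2$. Hence $z\in U(\tau)$.

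All radii at level $\tau$ are at most $\rho(1-\tau)=(1-\delta/2)R$, and this number is at least $r$. Thus Lemma 3.1 gives

$$\operatorname{dens}U(\tau)\le\Big(\frac{(1-\delta/2)R}{r}\Big)^n\operatorname{dens}G_r\le\lambda\exp(-n\delta/2).$$

Together with (6.1) and (6.2), this shows that

$$\operatorname{dens}\{1-\hat u\ge\delta\}\le\frac1{2n}+\min\{1,\lambda\exp(-n\delta/2)\}\quad\text{for } 0<\delta\le\eta.$$

For $\delta\ge\eta$, the left-hand side is at most its value at $\eta$, hence at most $1/n$ by (6.1). Integration over $0<\delta<1$ now yields

$$n\langle1-\hat u\rangle\le1+n\int_0^\infty\min\{1,\lambda\exp(-n\delta/2)\}\,d\delta=2\ln\lambda+3 .$$

Comparison with (6.3) gives $\lambda\ge\exp(-10)\,k$. The assertion follows from Proposition 2.1. □
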